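# Retrieving More Does Not Help: Tight Embedding-Size Bounds for Dense Knowledge Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A dense retriever stores one embedding per node of a knowledge graph and returns the $B$ nodes that score highest against a query. Shirzad et al. (2026) studied multi-hop queries on a random graph with $n$ nodes and $k\ge3$ relations. For fixed $B$, they showed that never missing an answer takes at least about $\frac{1}{2(B+1)}n\log n$ bits per node. This leaves room to shrink the embeddings by returning more nodes or by tolerating errors. We show that neither changes their order of magnitude. For every $k\ge2$, every $B$, and queries of logarithmic length, beating random guessing by any fixed margin takes $\Omega(n\log n)$ bits per node, which is tight. When recall is near one and $B/n$ is small, the optimal size lies between $(k-1)n\log n+\frac n2\log\frac nB$ and $(k-1)n\log n+n\log\frac nB$, up to $\varepsilon n\log n$. These bounds are within a factor $2k/(2k-1)$ of each other, and their leading terms agree when $B=n^{1-o(1)}$. The main step shows that a single typical embedding contains almost all the information in the unlabeled graph.

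## 1 Introduction

Knowledge graphs (KGs) record facts as typed edges between entities, and many questions about them chain several facts together. To find the employer of the advisor of a paper's first author, one follows three edges from the paper. The description of the final node may have nothing in common with the question.

Dense retrieval (Karpukhin et al., 2020) does not follow edges at query time. Whatever it needs to know about them must already be stored in the node embeddings. Shirzad et al. (2026) quantified this cost on *relation-tracing graphs*, where each of $k$ relations is a random permutation of $n$ nodes. Their main theorem fixes $k\ge3$ and an output budget $B$. It assumes that the answer is among the top $B$ nodes for every query of length up to about $C_B\log n$. The conclusion is that the average embedding has at least
$$
\Bigl(\frac1{2(B+1)}-o(1)\Bigr)\bigl(\log n!-n\log B\bigr)\tag{1}
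$$
bits. They also show that query-conditioned message passing solves the same task with $O(\log n)$ bits of state per node.

A first-stage retriever, however, passes a long candidate list to a reranker and is judged by average recall. Bound (1) weakens as the list grows, and it does not apply if any query fails. It also does not grow with the number of relations.

We remove all three limitations. For any budget, including one proportional to $n$, a fixed advantage over chance requires $\Omega(n\log n)$ bits per node. At high recall, we raise the coefficient $1/(2(B+1))$ in (1) to $k-\frac12-\varepsilon$, whereas storing the entire graph at every node gives coefficient $k$. For budgets $B=n^{1-o(1)}$ with $B=o(n)$, we find the optimal coefficient exactly: it is $k-1$. Two relations suffice, and the required query length does not depend on $B$.

## 2 Background and Problem Setting

A relation-tracing graph $G=(\sigma_1,\dots,\sigma_k)$ consists of $k$ permutations of $[n]$. A query $q=(s,r)$ gives a source $s$ and a sequence $r$ of $L$ relations. Its answer is the node reached from $s$ by following $r$.

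A dense retriever assigns each node $t$ a bit string $x_t$, which may depend on all of $G$. A function $F$, chosen independently of $G$, gives $t$ the score $F(x_t,s,r)$. Neither step has any computational restriction. The retriever's *size* is its average embedding length. Its *recall* is the probability, over a uniform graph and query, that the answer is among the $B$ highest scores. Random guessing has recall $B/n$.

We split $G$ into its *shape*, meaning the graph up to renaming nodes, and its *names*. To leading order, the shape has $(k-1)n\log n$ bits of entropy and the names have $n\log n$. Logarithms are in base two.

## 3 Related Work

The closest work is Shirzad et al. (2026), whose model we use. Bound (1) is their Theorem C.5, and we know of no later improvement to it. Their Theorem C.2 treats the narrower class of models that accept or reject each node separately.

Other work concerns inner-product scores, and studies the dimension or margin needed to realize a relevance pattern (Weller et al., 2025; Bangachev et al., 2026) or reachability in a hierarchy (Gokhale et al., 2026). Ravfogel et al. (2026) use counting to trade off weights against embedding size in error-free multi-hop recall by transformers. Our lower bounds allow arbitrary scoring functions, long output lists, and errors. Appendix A gives the origins of our tools.

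## 4 Failures of dense retrieval at every budget

> **Informal version of Theorems B.4 and B.7 and Proposition B.9**
>
> Fix $k\ge2$, and let the query length be at least a large constant times $\log n$.
>
> For any budget $B$ and fixed $\gamma>0$, recall $B/n+\gamma$ requires at least $\frac{\gamma^2}{50}(k-1)n\log n$ bits per node.
>
> If $B/n$ and the miss probability are small enough in terms of $k$ and $\varepsilon$, the requirement is at least
> $$(k-1)n\log n+\tfrac12n\log(n/B)-\varepsilon n\log n .$$
>
> Perfect recall is possible with $(k-1)n\log n+n\log(n/B)+O(n)$ bits per node.

The table lists the resulting coefficients of $n\log n$, omitting the arbitrarily small $\varepsilon$.

| Budget | Recall | Bound (1), $k\ge3$ | Our lower bound | Upper bound |
|---|---|---|---|---|
| fixed $B$ | $1$ | $\frac1{2(B+1)}$ | $k-\frac12$ | $k$ |
| $n^{\alpha}$, $0\le\alpha<1$ | $1-o(1)$ | not covered | $k-\frac{1+\alpha}2$ | $k-\alpha$ |
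| $n^{1-o(1)}$ and $o(n)$ | $1-o(1)$ | not covered | $k-1$ | $k-1$ |
| any | $B/n+\gamma$ | not covered | $\frac{\gamma^2(k-1)}{50}$ | $k$ |

With three relations and $B=20$, for example, the lower bound rises from $1/42$ to $5/2$, against an upper bound of $3$. The separation from message passing now holds for all budgets up to $(1-\gamma)n$.

The proofs start from a rigidity property. Two expanding graphs give almost independent answers to a random query unless their shapes nearly coincide. An observer who is very uncertain about the shape therefore cannot predict the answer.

This does not immediately show that one embedding reveals the shape. A ranking compares embeddings, so two nodes might each hold half of what is needed. We rule this out by showing that uninformed nodes can rank the answer highly only if their scores move together. Their common score is then information that they share. After passing to a suitable extremal family of graphs, no such shared information remains.

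The names need a separate argument. We show that two typical embeddings, together with the shape, locate most sources to within roughly $B$ positions. Using two embeddings here accounts for the factor $\frac12$.

## 5 Conclusion, Limitations, & Future Work

On relation-tracing graphs, dense retrieval with any fixed advantage over chance costs $\Theta(n\log n)$ bits per node. At high recall and $B=o(n)$, a longer output list reduces the cost of the names but not the leading cost of the shape.

We do not determine the exact leading constant when $B\le n^{1-\Omega(1)}$, because a factor of two remains in the term for the names. Proposition B.10 ties this gap to extremal graph theory: graphs with many large induced matchings let a retriever save on that term. We have not optimized the dependence on $\gamma$, the constant in the query length, or the error tolerated by Theorem B.4. Logarithmic query length is necessary, since $k^L\lceil\log n\rceil$ bits let a node list its source for every relation sequence. Like (1), our results concern random graphs, and real KGs may be much more compressible.

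# Appendix

## A Extended Related Work

**Routing by random words.** Shirzad et al. (2026) steer $B+1$ possible answers onto $B+1$ nodes with known embeddings. Lemma B.6 adapts their idea. It uses two nodes and averages over the choice of pair, which avoids the loss of $B+1$.

**Expansion.** Our spectral input is the strong convergence theorem of Chen et al. (2024), extended by Cassidy (2024). Giapitzakis et al. (2025) study the agreement of two automata through a tensor product of standard representations, for a family with polynomial alphabet size and word length. Pisier (2012) relates separation of quantum expanders to distance up to unitary equivalence, and the first step of Lemma B.8 is in that spirit. The second-moment argument for Lemma B.3 is the one behind the Johnson bound for codes.

**Other tools.** Obtaining expansion by maximizing a penalized density is a standard device, used in Komlós–Szemerédi expanders and in the $\alpha$-maximal graphs of Tomon (2022). Lemma B.5 uses an entropy version. Theorem B.7 uses the classical method of bounding a distribution function by moments and a polynomial majorant. Induced matchings were used to arrange side information in coded caching by Shanmugam et al. (2017), and they play a similar role in Proposition B.10.

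## B The cost of dense retrieval for relation tracing

Fix $k\ge2$ and write $N=n\log n$, so that $\log n!=N-O(n)$. Asymptotic statements are for $n\to\infty$. They may depend on $k$ and the accuracy parameters, but are uniform in $B$, $L$, and the retriever. We write $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Definition B.1 (Graphs and shapes).** For $G=(\sigma_1,\dots,\sigma_k)\in S_n^k$ and $r\in[k]^\ell$, let $\sigma_r=\sigma_{r_\ell}\circ\dots\circ\sigma_{r_1}$. The answer to $q=(s,r)$ is $a_G(q)=\sigma_r(s)$.

Fix one representative of each class of $S_n^k$ under simultaneous conjugation. The representative $\Gamma=(g_1,\dots,g_k)$ of $G$ is its *shape*, and the vertices of $\Gamma$ are *positions*. Thus $\sigma_i=\varphi^{-1}g_i\varphi$ for some bijection $\varphi$ from nodes to positions, and the answer is at position $g_r(\varphi(s))$.

A uniform $G$ can be sampled by drawing $\Gamma$ from its induced distribution and then an independent uniform $\varphi$. Each class has at most $n!$ members, so
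$$H(\Gamma)\ge(k-1)\log n!.\tag{2}$$

**Definition B.2 (Dense retrievers).** A dense retriever consists of maps $G\mapsto x_t\in\{0,1\}^*$ for $t\in[n]$, and a real-valued function $F(x,s,r)$ that does not depend on $G$. It returns the $B$ nodes with the largest $F(x_t,s,r)$, breaking ties by a fixed order on $[n]$. Its size and recall are
$$b=\mathbb E|x_T|,\qquad \rho=\Pr[a_G(s,r)\text{ is returned}],$$
where $G\in S_n^k$, $T,s\in[n]$, and $r\in[k]^L$ are independent and uniform.

The hypothesis of (1) implies $\rho=1$.

Call $z_t=(t,x_t)$ the *record* of $t$. Each query $q$ induces a total order $\succ_q$ on all possible records: compare scores, then identifiers, then strings in some fixed order. This order does not depend on $G$, and the retriever returns the top $B$ of $z_1,\dots,z_n$.

**Good graphs.** We identify permutations with their matrices and let them act diagonally on $(\mathbb R^n)^{\otimes j}$. A vector is *invariant* if all of $S_n$ fixes it. We use two known results.

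- Fix $j$ and an element $f$ of the group algebra of the free group on $k$ generators, and evaluate $f$ at $k$ independent uniform permutations. Its operator norm on the orthogonal complement of the invariant vectors in $(\mathbb R^n)^{\otimes j}$ converges in probability to its norm in the regular representation (Chen et al., 2024; see Cassidy, 2024, Theorem 1.10).
- If $f$ is supported on reduced words of length $\ell$, the latter norm is at most $(\ell+1)\|f\|_2$ (Haagerup, 1979).

For $P=k^{-10}\sum_{w\in[k]^{10}}\sigma_w$, the limiting norm is thus at most $11k^{-5}<\frac12$. Call $G$ *good* if $P$ has norm at most $\frac12$ on this complement for $j=1,2,3$. Goodness depends only on the shape, and holds with probability $1-o(1)$.

Let $G$ be good and $j\le3$. For any $j$-tuples $\mathbf p,\mathbf u$, each with distinct entries,
$$
\Bigl|\Pr_r[\sigma_r(\mathbf p)=\mathbf u]-\frac1{n(n-1)\cdots(n-j+1)}\Bigr|\le2^{-\lfloor L/10\rfloor}.\tag{3}
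$$

Both lower bounds use the following lemma, which we prove in Section B.3.

**Lemma B.3 (Uncertain shapes give uniform answers).** For each $\theta\in(0,1)$ there is $C$ such that the following holds for large $n$ and all $L\ge C\log n$. Let $\mu$ be a nonnegative measure on good graphs, of total mass at most $1$, that gives each shape mass at most $2^{-\theta N}$. Then, for every $s$ and every $\psi:S_n^k\times[n]\to[0,1]$,
$$
\mathbb E_r\Bigl|\sum_G\mu(G)\Bigl(\psi(G,a_G(s,r))-\frac1n\sum_{t=1}^n\psi(G,t)\Bigr)\Bigr|\le n^{-3}.
$$

### B.1 Hardness of high recall

**Theorem B.4.** For all $k\ge2$ and $\varepsilon\in(0,1)$ there are $\delta,C,n_0>0$ with the following property. If $n\ge n_0$, $L\ge C\log n$, and $1\le B\le\delta n$, then every dense retriever with $\rho\ge1-\delta$ satisfies $H(\Gamma\mid z_T)\le\varepsilon n\log n$ and
$$
b\ \ge\ (k-1)\,n\log n+\frac n2\log\frac nB-\varepsilon n\log n .
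$$

*Proof.* It suffices to prove both claims with $6\varepsilon$ in place of $\varepsilon$. Take $\delta\le\varepsilon^4$ small enough for Lemma B.5, which gives the first claim. Together with (2), it also gives
$$I(z_T;\Gamma)\ge(k-1)\log n!-4\varepsilon N.$$

Let $(u,u')$ be a uniform pair of distinct positions, independent of $(\Gamma,\varphi)$. Let $y_u=z_{\varphi^{-1}(u)}$ be the record at position $u$, and put $Y=(\Gamma,u,u',y_u,y_{u'})$. Given $\Gamma$, each of $y_u$ and $y_{u'}$ has the same distribution as $z_T$. Hence
$$
2H(z_T\mid\Gamma)\ge H(y_u,y_{u'}\mid\Gamma,u,u')\ge\log n!-H(\varphi\mid Y)\ge n\log\frac nB-(2\varepsilon+o(1))N,
$$
where the last step is Lemma B.6. Since $H(z_T)=I(z_T;\Gamma)+H(z_T\mid\Gamma)$,
$$H(z_T)\ge(k-1)N+\frac n2\log\frac nB-(5\varepsilon+o(1))N.$$

A nonnegative integer variable of mean $b$ has entropy at most $\log(e(b+1))$. Conditioning on the length of $x_T$ therefore gives
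$$H(z_T)\le\log n+\log(e(b+1))+b.$$
If $b>kN$ there is nothing to prove. Otherwise the right side is $b+o(N)$, and the theorem follows. ∎

**Lemma B.5 (One record reveals the shape).** For each $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that, for large $n$, the conditions $L\ge C\log n$, $B\le\delta n$, and $\rho\ge1-\delta$ imply $H(\Gamma\mid z_T)\le4\varepsilon N$.

*Proof.* Put $\lambda=\varepsilon/k$. Choose an integer $K$ with
$$\tfrac12\lambda^3\log(K\lambda^2/6)>4,\tag{4}$$
and set $\delta=1/(9K^4)$. In particular $K>6/\lambda^2$.

Let $\Omega_0$ be the set of good graphs on which at most a $\sqrt\delta$ fraction of queries are missed. By Markov's inequality, its complement has probability at most $\sqrt\delta+o(1)\le\lambda/2$. So
$$H(\Gamma\mid z_T)\le1+\tfrac12\lambda kN+H(\Gamma\mid z_T,\,G\in\Omega_0).$$
It is enough to show that the last term is at most $3\varepsilon N$. Suppose it is larger.

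*Step 1: an extremal family.* For $G\in\Omega\subseteq\Omega_0$, define
$$
h_\Omega(G,t)=\log\frac{|\{G'\in\Omega: z_t(G')=z_t(G)\}|}{|\{G'\in\Omega: z_t(G')=z_t(G),\ \Gamma(G')=\Gamma(G)\}|}\in[0,kN].
$$
Its mean over uniform $G\in\Omega$ and $t\in[n]$ is $H(\Gamma\mid z_T,G\in\Omega)$. Choose a nonempty $\Omega\subseteq\Omega_0$ that maximizes
$$\Phi(\Omega)=\mathbb E_{G\in\Omega,\,T}\bigl(h_\Omega(G,T)-\varepsilon N\bigr)_+-\lambda\log|\Omega|.$$
For the rest of the proof, $G$ is uniform on $\Omega$.

Define the set of *uninformed* nodes and its density by
$$\mathcal U=\mathcal U(G)=\{t:h_\Omega(G,t)>\varepsilon N\},\qquad m(G)=|\mathcal U|/n.$$
We have $kN\,\mathbb E m\ge\Phi(\Omega)\ge\Phi(\Omega_0)\ge2\varepsilon N-\lambda kN=\varepsilon N$. Thus $\mathbb Em\ge\lambda$.

Let $W$ be any function of $G$, with level sets $\Omega_w$. Write $\Pr(W\mid z_t)$ for the conditional probability of its realized value. Passing from $\Omega$ to $\Omega_W$ multiplies the numerator in $h$ by $\Pr(W\mid z_t)$ and does not increase the denominator. Therefore
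$$
(h_{\Omega_W}(G,t)-\varepsilon N)_+\ge(h_\Omega(G,t)-\varepsilon N)_+-\mathbb 1[t\in\mathcal U]\log\frac1{\Pr(W\mid z_t)} .
$$
Also $\mathbb E\log|\Omega_W|=\log|\Omega|-H(W)$. Averaging the inequality $\Phi(\Omega_W)\le\Phi(\Omega)$ now gives
$$
\lambda H(W)\le\mathbb E\Bigl[\mathbb 1[T\in\mathcal U]\log\frac1{\Pr(W\mid z_T)}\Bigr].\tag{5}
$$
So no variable of high entropy is nearly known to the uninformed nodes. We will construct such a variable from the scores.

*Step 2: an uninformed answer looks like an uninformed random node.* For a query $q$, write $a=a_G(q)$, and let $\mathcal E$ be the event that both $a$ and $T$ lie in $\mathcal U$. With probabilities taken over $G$ and $T$, define three measures on records:
$$
\nu_q^+(z)=\Pr[\mathcal E,\,z_a=z],\qquad \nu_q^-(z)=\Pr[\mathcal E,\,z_T=z],\qquad
\nu(z)=\mathbb E\bigl[m(G)\,\mathbb 1[T\in\mathcal U,\,z_T=z]\bigr].
$$

Fix a record $z=(t,x)$ that occurs, and put $\mu(G)=\Pr[G\mid z_t=z]\,\mathbb 1[t\in\mathcal U(G)]$. By the definition of $\mathcal U$, each shape has $\mu$-mass at most $2^{-\varepsilon N}$. Apply Lemma B.3 once with $\psi(G,v)=m(G)\mathbb 1[v=t]$ and once with $\psi(G,v)=\mathbb 1[v\in\mathcal U(G)]/n$. This gives
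$$\mathbb E_q|\nu_q^\pm(z)-\nu(z)|\le n^{-3}\Pr[z_t=z].$$
Summing over $z$ yields $\mathbb E_q\|\nu_q^\pm-\nu\|_1\le n^{-2}$.

Let $e_q=\Pr[z_T\succeq_q z_a]$. When the answer is returned, at most $B$ nodes rank at least as high as it does. Hence $\mathbb E_qe_q\le\sqrt\delta+B/n\le2\sqrt\delta$. For large $n$, we can therefore fix one query $q$ with
$$e_q+\|\nu_q^+-\nu\|_1+\|\nu_q^--\nu\|_1\le3\sqrt\delta=K^{-2}.\tag{6}$$

*Step 3: the uninformed nodes share a score level.* Define the level of a record by
$$f(z)=\bigl\lfloor K\,\nu(\{z':z'\prec_qz\})\bigr\rfloor\in\{0,\dots,K\}.$$
This function is nondecreasing along the order. Every atom of $\nu$ is at most $1/n$, so each level has $\nu$-mass at most $1/K+1/n$.

Let $\Delta=f(z_a)-f(z_T)$. Then $\mathbb E[\mathbb 1_{\mathcal E}\Delta]\le K\|\nu_q^+-\nu_q^-\|_1$. Moreover $\Delta\ge-K$, and $\Pr[\Delta<0]\le e_q$. By (6),
$$
\Pr[\mathcal E,\,\Delta\ne0]\le\mathbb E[\mathbb 1_{\mathcal E}|\Delta|]\le K\|\nu_q^+-\nu_q^-\|_1+2Ke_q\le2/K.\tag{7}
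$$

Set $W=f(z_a)$ if $a\in\mathcal U$, and $W=\bot$ otherwise. Since $q$ is fixed, $W$ is a function of $G$. By (6), $\Pr[\mathcal E]\ge\mathbb Em^2-K^{-2}\ge\lambda^2/2$, and $\Pr[\mathcal E,W=j]\le3/K$ for each $j$. Thus
$$H(W)\ge\Pr[\mathcal E]\,H(W\mid\mathcal E)\ge\tfrac12\lambda^2\log(K\lambda^2/6).$$
By (4), the left side of (5) exceeds $4$.

On the right side, the outcomes with $W\in\{\bot,f(z_T)\}$ contribute at most $2$, because $p\log(1/p)\le1$. The other outcomes with $T\in\mathcal U$ form the event in (7). Let $\zeta\le2/K$ be its probability. Since $\mathbb E[1/\Pr(W\mid z_T)]\le K+2$, Jensen's inequality bounds their contribution by
$$\zeta\log\frac{K+2}\zeta\le\frac2K\log(K+2)+1\le2.$$
The right side of (5) is therefore at most $4$, a contradiction. ∎

**Lemma B.6 (Two records reveal the names).** Let $Y$ be as in the proof of Theorem B.4. If $L\ge50\log n$ and $\rho\ge1-\delta$, then
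$$H(\varphi\mid Y)\le n\log B+(2\delta^{1/4}+o(1))N.$$

*Proof.* Put $D=B\log n$. Let $\mu_{Y,s}(p)$ equal $\Pr[\varphi(s)=p\mid Y]$ if this probability is at most $1/D$, and zero otherwise. Let $m_{Y,s}=\sum_p\mu_{Y,s}(p)$.

At most $D$ positions have probability above $1/D$. So, given the value of $Y$, the entropy of $\varphi(s)$ is at most $1+\log D+m_{Y,s}\log n$. Summing over sources,
$$H(\varphi\mid Y)\le n\log B+o(N)+\bar mN,\qquad\text{where }\bar m=\mathbb E_{Y,s}\,m_{Y,s}.$$
It remains to bound $\bar m$.

Let $\varphi'$ be a conditionally independent copy of $\varphi$ given $Y$. Draw an independent uniform query $q=(s,r)$, and put $p=\varphi(s)$ and $p'=\varphi'(s)$. Let $\mathcal E$ be the event that $p\ne p'$ and both lie in the support of $\mu_{Y,s}$. Then $\Pr[\mathcal E]\ge\bar m^2-1/D$. Define
$$Z=n(n-1)\,\mathbb 1[\Gamma\text{ good},\ \mathcal E,\ g_r(p)=u,\ g_r(p')=u'].$$
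By (3), $\mathbb EZ\ge\bar m^2-o(1)$.

Exchanging $(u,\varphi)$ with $(u',\varphi')$ preserves both the joint distribution and $Z$. It reverses the order of the distinct records $y_u$ and $y_{u'}$. Hence $\mathbb EZ=2\,\mathbb E[Z\,\mathbb 1[y_{u'}\succ_qy_u]]$.

When $Z>0$, the answer in the graph $G$ given by $(\Gamma,\varphi)$ is at position $u$. If also $y_{u'}\succ_qy_u$, then on $G$ either the answer is missed or position $u'$ is returned. So
$$
\mathbb EZ\le2\,\mathbb E\bigl[Z\,\mathbb 1[\text{miss}]\bigr]+2\,\mathbb E\bigl[Z\,\mathbb 1[u'\text{ returned}]\bigr].\tag{8}
$$

Fix $(\Gamma,\varphi,s)$ with $\Gamma$ good. Each pair $(u,u')$ then determines $Y$, and we write $w_{u,u'}=\mu_{Y,s}$. These measures do not depend on $r$.

Now fix $r$ as well, and average $Z$ over $(u,u',\varphi')$. Only $u=g_r(p)$ contributes, and each $u'$ contributes at most $w_{u,u'}(g_r^{-1}(u'))\le1/D$. The second expectation on the right of (8) is therefore at most $B/D=o(1)$. The full conditional average of $Z$ is at most
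$$S=\sum_{u\ne u'}\ \sum_{p'\ne p}w_{u,u'}(p')\,\mathbb 1[g_r(p)=u,\ g_r(p')=u'].$$

In $S^2$, the product of two terms vanishes unless they share $u$ and either coincide or differ in both $u'$ and $p'$. The coinciding products have total weight at most $n(n-1)$, and each prescribes two values of $g_r$. The other products have total weight at most $n(n-1)(n-2)$, and each prescribes three values. So (3) gives $\mathbb E_rS^2\le2+o(1)\le3$.

By Cauchy–Schwarz, the first expectation on the right of (8) is at most $\sqrt{3\delta}$. Thus $\bar m^2\le2\sqrt{3\delta}+o(1)$, and $\bar m\le2\delta^{1/4}+o(1)$. ∎

### B.2 Hardness of beating chance

The next result places no restriction on $B$. It also covers models that build the query representation from the embedding of the source.

**Theorem B.7.** For each $k\ge2$ there is $C$ such that the following holds for every fixed $\gamma\in(0,1)$ and all large $n$. For all $L\ge C\log n$ and all $B$, a dense retriever with $\rho\ge B/n+\gamma$ has
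$$b\ge\frac{\gamma^2}{50}(k-1)\,n\log n.$$
This remains true for scoring functions of the form $F(x_t,x_s,s,r)$.

*Proof.* Put $\beta=B/n$ and $d=\lceil\pi/\gamma\rceil$. We first construct a polynomial above the indicator of $[0,\beta]$.

For any closed arc $A\subseteq\mathbb R/\mathbb Z$, Selberg's majorant is a real trigonometric polynomial $S\ge\mathbb 1_A$ of degree at most $d-1$ with $\int S=|A|+1/d$ (Montgomery, 1994, Chapter 1). Take $A=\{\theta:\sin^2\pi\theta\le\beta\}$, and symmetrize $S$ to make it even. Then $S(\theta)=Q(\sin^2\pi\theta)$ for a polynomial $Q$ of degree at most $d-1$. On $[0,1]$ we have $Q\ge\mathbb 1_{[0,\beta]}$, and
$$\int_0^1Q-\beta=\int_0^{1/2}(S-\mathbb 1_A)\,\pi\sin(2\pi\theta)\,d\theta\le\frac\pi{2d}\le\frac\gamma2.$$
The Fourier coefficients of $S$ have modulus at most $\int S\le2$. So the coefficients of $Q$ are bounded in terms of $d$ alone.

Let $\ell=(k-1)N/(2(d+1))$, and let $\mathcal S$ be the set of nodes with $|x_t|\le\ell$. Let $\xi_t$ be $1/n$ times the number of nodes in $\mathcal S$ ranked above $t$. A returned node has $\xi_t\le\beta$. Given $G$, both $s$ and $a=a_G(q)$ are uniform, so Markov's inequality gives
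$$\rho\le2b/\ell+\mathbb E\bigl[\mathbb 1[s,a\in\mathcal S]\,Q(\xi_a)\bigr].\tag{9}$$

We claim that replacing $a$ by the independent uniform node $T$ changes this expectation by $o(1)$. It suffices to treat each monomial $\xi^j$ with $0\le j\le d-1$. Graphs that are not good contribute $o(1)$. The remaining difference is the average, over $s,v_1,\dots,v_j\in[n]$, of
$$\sum_{t=1}^n\mathbb E_{G,r}\Bigl[\bigl(\mathbb 1[a=t]-\tfrac1n\bigr)\chi\Bigr].\tag{10}$$
Here $\chi$ indicates that $G$ is good, that $s,t,v_1,\dots,v_j\in\mathcal S$, and that every $v_i$ ranks above $t$.

Fix these at most $d+1$ nodes. Take the good graphs in which they all belong to $\mathcal S$, and partition these graphs according to the embeddings of those nodes. On each cell, $\chi$ depends only on $r$. There are at most $2^{(\ell+1)(d+1)}$ cells, and we treat them according to size.

- Cells with fewer than $2^{5N/4}$ graphs have total probability at most $2^{(k-1)N/2+d+1+5N/4}/(n!)^k\le2^{-N/4+O(n)}$.
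- On any other cell, the uniform distribution gives each shape mass at most $n!\,2^{-5N/4}\le2^{-N/4}$. Lemma B.3, with $\psi(G,v)=\mathbb 1[v=t]$, bounds the conditional expectation in (10) by $n^{-3}$ in absolute value.

Thus (10) is $O(n^{-2})$, which proves the claim.

As $t$ ranges over $\mathcal S$, the values $\xi_t$ are distinct multiples of $1/n$ in $[0,1)$. Since $Q\ge0$ there,
$$\mathbb E\bigl[\mathbb 1[s,T\in\mathcal S]\,Q(\xi_T)\bigr]\le\frac1n\sum_{i=0}^{n-1}Q(i/n)\le\beta+\frac\gamma2+o(1).$$
Now (9) gives $b\ge(\gamma/4-o(1))\ell$. Finally, $d+1\le6/\gamma$, so $\ell\ge\gamma(k-1)N/12$. ∎

### B.3 Separating shapes by random queries

Say that $G'=(\sigma'_1,\dots,\sigma'_k)$ is *$\eta$-close* to $G$ if there is $\Pi\in S_n$ such that, for each $i$, the permutations $\sigma_i'$ and $\Pi^{-1}\sigma_i\Pi$ differ on at most $\eta n$ points. For an $n\times n$ matrix $M$ and a word $w$, write $\Lambda_wM=\sigma_wM\sigma_w'^{\top}$. Vectors, matrices, and tensors carry the Euclidean norm $\|\cdot\|$ of their entries. Let $\mathbf 1$ be the all-ones vector, and let $J=\mathbf 1\mathbf 1^\top$.

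*Proof of Lemma B.3.* Put $\eta=\theta/(2k)$. We bound the second moment in $r$ by expanding it over pairs $(G,G')$.

At most $(2^nn^{\eta n})^k=2^{kn+\theta N/2}$ shapes are $\eta$-close to a given $G$. Close pairs therefore contribute at most $2^{kn-\theta N/2}$.

For any other pair of good graphs, the joint distribution of the two answers is the matrix $\mathbb E_r\Lambda_r(e_se_s^\top)$. Write $e_s=\mathbf 1/n+v$, where $v\perp\mathbf 1$. This matrix equals
$$
J/n^2+(\mathbb E_r\sigma_rv)\mathbf 1^\top/n+\mathbf 1(\mathbb E_r\sigma'_rv)^\top/n+\mathbb E_r\Lambda_r(vv^\top).
$$
By goodness, the two middle terms have norm at most $2^{-\lfloor L/10\rfloor}$. By Lemma B.8, the last term has norm at most $(1-\kappa)^{\lfloor L/11\rfloor}$. For large $C$, all three norms are at most $n^{-10}$.

After centering, the vectors $\psi(G,\cdot)$ and $\psi(G',\cdot)$ are orthogonal to $\mathbf 1$ and have norm at most $\sqrt n$. So the pair contributes at most $3n^{-9}\mu(G)\mu(G')$. The second moment is thus at most $3n^{-9}+2^{kn-\theta N/2}\le n^{-6}$. ∎

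**Lemma B.8 (Rigidity).** For each $\eta>0$ there is $\kappa>0$ such that the following holds for large $n$. If $G$ is good and $G'$ is not $\eta$-close to $G$, then $k^{-11}\sum_{w\in[k]^{11}}\Lambda_w$ has operator norm at most $1-\kappa$ on matrices with zero row and column sums.

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and operator norm tending to $1$. Write $X\approx X'$ when $\|X-X'\|=o(\sqrt n)$.

Choose $M$ attaining the operator norm, with $\|M\|=\sqrt n$. The matrices $\Lambda_wM$ are bounded in number and have norm $\sqrt n$, while their average has norm $(1-o(1))\sqrt n$. Hence
$$\Lambda_wM\approx\Lambda_{w'}M\qquad\text{for all }w,w'\in[k]^{11}.\tag{11}$$
Cancelling a common last letter gives the same relation for words of length $10$.

We use goodness three times, in the following form.

$(\ast)$ *If $v\in(\mathbb R^n)^{\otimes j}$ with $j\le3$, and $\sigma_wv\approx\sigma_{w'}v$ for all $w,w'\in[k]^{10}$, then $v$ is within $o(\sqrt n)$ of its projection onto the invariant vectors.*

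Indeed, the orthogonal component $v'$ satisfies $\sigma_wv'\approx Pv'$, so $\|v'\|\le\frac12\|v'\|+o(\sqrt n)$.

*Step 1: $M$ is nearly orthogonal.* Write $M=AU$, where $A=(MM^\top)^{1/2}$ and $U$ is orthogonal. The inequality of Araki and Yamagami (1981) states that
$$\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|\le\sqrt2\,\|X-X'\|.$$
Applied to (11) at length $10$, it gives $\sigma_wA\sigma_w^\top\approx\sigma_{w'}A\sigma_{w'}^\top$.

The invariant matrices are spanned by $I$ and $J$. Since $A\mathbf 1=0$, property $(\ast)$ gives $A\approx\alpha(I-J/n)$, where $\alpha=\operatorname{tr}A/(n-1)\ge0$. As $\|A\|=\sqrt n$, we have $\alpha\to1$. Thus $A\approx I$ and $M\approx U$, and (11) holds for $U$.

*Step 2: $U$ is nearly a permutation, up to sign.* Let $u_1,\dots,u_n$ be the columns of $U$. Put $\Theta(U)=\sum_ju_j^{\otimes3}$, which has norm $\sqrt n$.

For orthogonal $U,V$ we have $\|\Theta(U)-\Theta(V)\|\le3\|U-V\|$. To see this, change one tensor factor at a time. Each of the three resulting sums, such as $\sum_j(u_j-v_j)\otimes u_j\otimes u_j$, has orthogonal terms and norm $\|U-V\|$.

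Permuting columns does not change $\Theta$, so $\Theta(\Lambda_wU)=\sigma_w\Theta(U)$. By $(\ast)$, the invariant projection of $\Theta(U)$ has norm $(1-o(1))\sqrt n$.

The invariant tensors are spanned by five unit vectors:
$$n^{-1/2}\textstyle\sum_ie_i^{\otimes3},\qquad\text{the three placements of }n^{-1}I\otimes\mathbf 1,\qquad n^{-3/2}\mathbf 1^{\otimes3}.$$
Their pairwise inner products are $O(n^{-1/2})$. Put $c_j=\langle u_j,\mathbf 1\rangle$, so that $\sum_jc_j^2=n$. The inner products of $\Theta(U)$ with the last four vectors are $n^{-1}\sum_jc_j$ or $n^{-3/2}\sum_jc_j^3$, and these have absolute value at most $1$. The first vector must therefore account for the projection, which means
$$\Bigl|\sum_{i,j}U_{ij}^3\Bigr|=n-o(n).$$

Replacing $U$ by $-U$ if necessary, take this sum to be positive. In each column, $\sum_iU_{ij}^3\le\max_iU_{ij}\le1$. So all but $o(n)$ columns have an entry $1-o(1)$. These entries lie in distinct rows, because rows have unit norm. Completing them to a permutation matrix $\Pi$ gives $\langle U,\Pi\rangle=n-o(n)$. Thus $U\approx\Pi$, and (11) holds for $\Pi$.

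*Step 3: $\Pi$ nearly conjugates $G$ to $G'$.* Fix $i\in[k]$ and put $\Pi_i=\Lambda_i\Pi$. Apply (11) to words whose first letter is $i$. This shows that $\Lambda_w\Pi_i\approx\Lambda_{w'}\Pi_i$ for all $w,w'\in[k]^{10}$, and we already have the same for $\Pi$. These are orthogonal matrices, so the products
$$(\Lambda_w\Pi_i)(\Lambda_w\Pi)^\top=\sigma_w\,\Pi_i\Pi^\top\sigma_w^\top$$
are also within $o(\sqrt n)$ of one another.

By $(\ast)$, the invariant projection of the permutation matrix $\Pi_i\Pi^\top$ has squared norm $n-o(n)$. For a permutation with $f$ fixed points, this squared norm is $1+(f-1)^2/(n-1)$. Hence $f=n-o(n)$. So $\sigma_i\Pi\sigma_i'^{-1}$ and $\Pi$ agree on all but $o(n)$ points, for every $i$. This makes $G'$ $\eta$-close to $G$ for large $n$, a contradiction. ∎

### B.4 Retrievers near the lower bound

**Proposition B.9.** For every $1\le B\le n$, there is a dense retriever that returns the answer to every query, of any length, on every graph. Each of its embeddings has length at most
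$$(k-1)\,n\log n+n\log(n/B)+O(n).$$

*Proof.* There are at most $2^n(n!)^{k-1}$ shapes, since $\sigma_1$ can be conjugated to a fixed representative of one of at most $2^n$ cycle types.

Divide the positions into $\lceil n/B\rceil$ blocks of size at most $B$. For each $G$, choose $\varphi$ as in Definition B.1. Node $t$ stores $\Gamma$, its own position $\varphi(t)$, and the block of $\varphi(s)$ for every $s$. This fits in the stated length.

Give $t$ score $1$ if $g_r^{-1}(\varphi(t))$ lies in the block of $\varphi(s)$, and score $0$ otherwise. At most $B$ nodes score $1$, and the answer is one of them. ∎

Together with Theorem B.4, this determines the leading constant for large budgets. If $L/\log n\to\infty$, $B=n^{1-o(1)}$, and $B=o(n)$, then the minimum size for any recall target $1-o(1)$ is $(k-1+o(1))\,n\log n$.

For small budgets, comparisons between nodes can save part of the cost of the names. A matching in a graph is *induced* if no other edge joins two of the vertices it covers.

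**Proposition B.10.** Suppose that the edges of some simple graph on $[n]$ can be partitioned into $\tau$ induced matchings of $cn$ edges each, where $\log n\le\tau\le n$. Then, for $B=1$ and every $L$, there is a dense retriever with recall at least $1-1/\log n$ and size at most
$$k\,n\log n-cn\log\tau+O(n\log\log n).$$

*Proof.* Put $D=\lfloor\tau/\log n\rfloor$, and divide the positions into $\lceil n/D\rceil$ blocks of size at most $D$. A position is specified by its block and an offset in $[D]$. Let $o_s$ be the offset of $\varphi(s)$. Fix an assignment of one of the matchings, $M_u$, to each position $u$.

The node at position $u$ stores $\Gamma$, $u$, and the block of every $\varphi(s)$. It also stores $o_s$ for each $s$ not covered by $M_u$, and $o_s+o_{s'}$ for each edge $ss'$ of $M_u$. These last two lists take $(n-2cn)\log D+cn\log(2D)+O(1)$ bits, which gives the stated size.

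For a query $(s,r)$, call $u$ a *candidate* if $g_r^{-1}(u)$ lies in the block of $\varphi(s)$. Let $\alpha_u$ be the offset of $g_r^{-1}(u)$. The answer is the unique candidate with $\alpha_u=o_s$. Call a candidate *live* if no other candidate has the same matching. Every node can compute the live candidates and their values $\alpha_u$.

In the scores below, $\pm\infty$ stand for sufficiently large constants. Positions that are not live score $-\infty$. A live $u$ whose matching does not cover $s$ knows $o_s$. It scores $+\infty$ if $\alpha_u=o_s$, and $-\infty$ otherwise.

Let $\mathcal K$ be the set of remaining live candidates, and let $s_u$ be the partner of $s$ in $M_u$. For distinct $u,v\in\mathcal K$, the edge $ss_v$ is not in $M_u$. Since $M_u$ is induced and covers $s$, it does not cover $s_v$. So $u$ knows $o_{s_v}$ and can compute the score
$$
2\alpha_u(o_s+o_{s_u})-\alpha_u^2+\sum_{v\in\mathcal K\setminus\{u\}}2\alpha_vo_{s_v}
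=\Bigl(o_s^2+\sum_{v\in\mathcal K}2\alpha_vo_{s_v}\Bigr)-(\alpha_u-o_s)^2 .
$$
The first term on the right is the same for all $u\in\mathcal K$. Thus the answer ranks first whenever it is live.

If the matchings are assigned independently and uniformly, the answer fails to be live with probability at most $D/\tau\le1/\log n$. Some fixed assignment therefore achieves the stated recall. ∎

Fischer et al. (2002) construct such graphs, for infinitely many $n$, with $c=\frac16-o(1)$ and $\tau=n^{\Omega(1/\log\log n)}$. This saves $\Omega(n\log n/\log\log n)$ bits per node compared with storing the graph. In the other direction, replacing $\frac n2\log\frac nB$ by $n\log\frac nB$ in Theorem B.4 would force $\tau\le n^{o(1)}$ for every fixed $c>0$. That would be far stronger than the nearly linear upper bounds on $\tau$ discussed by Fox et al. (2015), and we make no claim that it holds.
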